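\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dd}{\,\mathrm d}

\title{Minimax rates for predicting nonlinear path-dependent processes by deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng and Han showed that least squares over deep ReLU networks consistently predicts fractional Brownian motion, and some explicitly solvable equations driven by it, from a fixed number $N$ of past observations. We determine the rate of prediction jointly in $N$ and in the number $n$ of training paths, for nonlinear equations in $\R^d$ with additive fractional noise of any Hurst index $H$. The drift is a linear map plus a bounded $\beta$-H\"older function. For $H\le1/2$ this function may be merely measurable, and for $H>1/2$ we assume $\beta>1-1/(2H)$. The response is a measurable function of the terminal value plus a running integral. Two fully connected networks, joined by a sum over the observation times, learn the optimal prediction under continuous observation with mean square error at most $C_\kappa(n^{-2p/(2p+d)}+N^{-1})^{1-\kappa}$ for every $\kappa>0$, where $p=\beta+1/(2H)$. The exponent of $n$ is minimax optimal, and so is the exponent of $N$ when $H\ne1/2$. As a consequence, consistency holds uniformly in $N$.
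\end{abstract}

\section{Introduction}

Many measured signals remember their past. The motion of telomeres \citep{Kep} and the volatility of financial assets \citep{GJR} are two well-known cases, and both are modelled with the fractional Brownian motion (fBm). The best forecast of such a signal depends on the whole observed trajectory. For nonlinear models it rarely has a closed form, so it is natural to learn it from sample paths.

We study this problem for the equation
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\big(AX_u+b(X_u)\big)\dd u+B_t,\qquad 0\le t\le T,
\end{equation}
where $B$ is a $d$-dimensional fBm with Hurst index $H\in(0,1)$. Let $Y$ be a response, for instance $\varphi(X_T)$, and let $0<s<T$. The optimal predictions from discrete and from continuous observations are
\[
m^N=\E\big[Y\mid X_{is/N},\ 1\le i\le N\big],\qquad m^C=\E\big[Y\mid X_t,\ t\le s\big].
\]
We ask how well $m^C$ can be learned from $n$ independent paths, each seen at $N$ times.

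For the fBm itself, $m^C$ is an explicit Wiener integral \citep{GN,PT,SV}. \citet{Dun} and \citet{FKZ} treated linear equations and transformations of their solutions. \citet{VZ} showed how to use the conditional mean of the future noise as an infinite-dimensional state variable, and \citet{JZ} solved path-dependent equations from rough volatility with random neural networks.

The closest work is that of \citet{ZH}. They fit deep ReLU networks by least squares and prove that, for fixed $N$, the $L_2$ distance to $m^N$ tends to zero. Their results cover the fBm, its Wiener integrals, linear equations and the fractional Cox--Ingersoll--Ross process. The proofs compute $m^N$ from Gaussian formulas and apply the regression theory of \citet{KL}, whose constants depend on the input dimension $N$. The convergence of $m^N$ to $m^C$ is a separate statement without a rate.

General regression theory does not supply a joint rate. For Lipschitz functionals of a Gaussian path, the minimax risk decays more slowly than any power of $n$ \citep{Mas}. Faster rates need more structure. \citet{BK} obtain them from assumptions on the chaos expansion of a Brownian functional, and \citet{Hor} derive approximation rates for truncated signatures and apply them to regression. For fractional equations with $H>1/2$, \citet{DMV} bound the error caused by fitting the coefficients with networks. We know of no earlier minimax rate for learning $m^C$ in a nonlinear fractional model.

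Our main result is the following. Let $b$ be bounded and $\beta$-H\"older, and put $p=\beta+1/(2H)$. Then a least squares network estimator $m_n$ satisfies
\begin{equation}\label{rate}
\E|m_n-m^C|^2\le C_\kappa\Big(n^{-\frac{2p}{2p+d}}+\frac1N\Big)^{1-\kappa}
\end{equation}
for every $\kappa\in(0,1)$, with no relation imposed between $n$ and $N$ (Theorem~\ref{thm:upper}). Over the class of Definition~\ref{def:class}, no method improves the exponent of $n$, or that of $N$ when $H\neq1/2$ (Theorem~\ref{thm:lower}). The first term is the rate of an ordinary regression problem in dimension $d$. Thus the memory costs only a factor $n^{o(1)}$, while the noise contributes $1/(2H)$ derivatives. For a bounded measurable drift and $H\le1/2$, this term is $n^{-1/(1+dH)}$.

Several tools come from earlier work. We use the state variable of \citet{VZ}, the Girsanov construction of \citet{NO}, and the sum-pooling architecture of \citet{Zah}. The gain of $1/(2H)$ derivatives by averaging along an fBm is known from \citet{CG}, and Lemma~\ref{lem:occ}(i) is a weighted version of quadrature estimates of \citet{Alt} and \citet{BDG}. Sparse polynomial approximation through holomorphic extension follows \citet{CDS} and \citet{SZ}. Geometric meshes were used to compress fractional kernels by \citet{BB}. The main new step is Proposition~\ref{prop:poly}: given the present state, the dependence of the forecast on the memory is described to accuracy $\eps$ by $\eps^{-o(1)}$ monomials, even when $b$ and $\varphi$ are discontinuous.

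Section~\ref{sec:2} collects the background and defines the estimator. Section~\ref{sec:3} contains the upper and lower bounds. Examples follow in Section~\ref{sec:4} and conclusions in Section~\ref{sec:5}. The network constructions are in Appendix~\ref{app}.

\section{Fractional noise, nonparametric regression and neural networks}\label{sec:2}

We fix $H$, $d$, $s$, $T$, $M\ge1$ and $\beta\ge0$, with $\beta>1-1/(2H)$ when $H>1/2$. Put
\[
a=H-\tfrac12,\qquad p=\beta+\tfrac1{2H}.
\]
Constants $C$ may change from line to line. They depend only on these quantities and on auxiliary parameters such as $\kappa$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\cl_R$ for coordinatewise clipping to $[-R,R]$. The matrix $A$ always satisfies $|A|\le M$.

\subsection{Fractional Brownian motion}

The coordinates of $B$ are independent, and $B_t=\int_0^tK_H(t,u)\dd W_u$, where $K_H$ is the Molchan--Golosov kernel and $W$ is a Brownian motion for a filtration $(\F_t)$. The processes $B$ and $W$ generate the same filtration.

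For $|\sigma|<1/2$, let $\|f\|_{\dot H^\sigma}^2=\int|\hat f(\omega)|^2|\omega|^{2\sigma}\dd\omega$, where functions on an interval are extended by zero. For each coordinate of $B$, the norm $\|\int f\dd B\|_2$ is a constant multiple of $\|f\|_{\dot H^{-a}}$ \citep[Corollary 2]{NS}. We use the duality between $\dot H^\sigma$ and $\dot H^{-\sigma}$, and the classical relations
\begin{equation}\label{sob}
\|f\|_{\dot H^\sigma}^2=C\int_\R\frac{\|f(\cdot+y)-f\|_{L^2}^2}{|y|^{1+2\sigma}}\dd y\quad(\sigma>0),\qquad
\|f\|_{\dot H^\sigma}\le C\|f\|_{L^{2/(1-2\sigma)}}\quad(\sigma\le0).
\end{equation}

Choose $H'\in(0,H)$ and $\alpha\in[0,1)$ with $\alpha\le\beta$ and $1+\beta H'\ge pH$, such that $\alpha=0$ if $H\le1/2$ and $\alpha H'>a$ if $H>1/2$. This is possible by the assumption on $\beta$. For a curve $\zeta$, the symbol $\|\zeta\|$ denotes its $C^{H'}$ norm.

\paragraph{The forecast of the noise.}
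For $0\le r<T$, put
\[
\Theta^r(\tau)=\E[B_{r+\tau}-B_r\mid\F_r],\qquad
\theta^r(\tau)=\Theta^r(\tau)+\int_0^\tau Ae^{A(\tau-u)}\Theta^r(u)\dd u .
\]
By the representation of \citet{MV}, $\Theta^r(\tau)$ is the projection, onto the span of $(B_u)_{u\le r}$, of a Brownian integral with integrand $C((\tau+y)^a-y^a)$, $y>0$. Hence $\Theta^r$ and $\theta^r$ extend to $L^2$-valued holomorphic functions on $\operatorname{Re}\tau>0$. Scaling and Cauchy's estimate give
\begin{equation}\label{theta}
\|\theta^r(\tau)\|_2\le C|\tau|^H\quad(|\tau|\le4T),\qquad
\|\dot\theta^r(\tau)\|_2\le C\tau^{H-1}\quad(0<\tau\le T).
\end{equation}
For $0<\tau\le T-s$, we have $\theta^s(\tau)=\int_0^s\Psi(\tau,v)\dd B_v$ with
\begin{equation}\label{psi}
\Psi(\tau,v)=\frac{\sin\pi a}{\pi}\,\big(v(s-v)\big)^{-a}\int_0^\tau e^{A(\tau-u)}\frac{(s+u)^au^a}{u+s-v}\dd u .
\end{equation}
For $A=0$ this is the known prediction formula (\citealp[Theorem 7.1]{PT}; \citealp[Theorem 3.1]{SV}). The general case follows by integration in $\tau$.

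Let $G^r$ solve $G^r_t=\int_r^tAG^r_u\dd u+\int_r^tK_H(t,u)\dd W_u$ on $[r,T]$. It is independent of $\F_r$. The increments of the stochastic integral have no larger variance than those of $B$, so $\|G^r\|$ has Gaussian tails, uniformly in $r$. For a vector $v$, write $\vec v$ for the curve $t\mapsto e^{A(t-r)}v$ on $[r,T]$. A solution of \eqref{sde} satisfies
\begin{equation}\label{restart}
X_t=\zeta^r_t+G^r_t+\int_r^te^{A(t-u)}b(X_u)\dd u,\qquad \zeta^r_t=e^{A(t-r)}X_r+\theta^r(t-r),\quad t\ge r.
\end{equation}

\paragraph{Change of measure.}
The integral operator $K_H$ maps $L^2[0,T]$ isometrically onto the Cameron--Martin space of $B$, and its inverse is causal \citep{DU,NO}. Put $\mathcal Ku=K_H^{-1}\int_0^\cdot u$ and $\|u\|_*=\|\mathcal Ku\|_{L^2}$. By duality, $\|u\|_*\le C\|u\|_{\dot H^a}$. For an interval $I$ and $\gamma\in(a,1]$, \eqref{sob} and scaling therefore give
\begin{equation}\label{cm}
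\|\mathbf 1_Iu\|_*\le C|I|^{1-H}\Big(\sup_I|u|+\mathbf 1_{\{H>1/2\}}|I|^\gamma[u]_{\gamma,I}\Big),
\end{equation}
where $[u]_{\gamma,I}$ is the H\"older seminorm. For adapted $\mathbb C^d$-valued $u$, let
\[
\mathcal E(u)=\exp\Big(\int_0^T\mathcal Ku\cdot\mathrm dW-\frac12\int_0^T\mathcal Ku\cdot\mathcal Ku\dd t\Big),
\]
with the bilinear dot product. A real stochastic exponential has mean at most one, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{mom}
\E|\mathcal E(u)|^k\le\big(\E\exp(C_k\|u\|_*^2)\big)^{1/2}.
\end{equation}
Finally, for a curve $h$ on $[r,T]$ with $h_r=0$, put $\|h\|_{\mathcal H}=\|\dot h-Ah\|_*$. Adding $\int_0^\cdot\mathcal K(\dot h-Ah)$ to $W$ adds $h$ to $G^r$.

\subsection{Nonparametric regression}

Let $C^0$ be the space of bounded Borel functions. For $\beta=k+\gamma$ with $k\in\mathbb N_0$ and $0<\gamma\le1$, let $C^\beta$ consist of the functions whose derivatives up to order $k$ are bounded and $\gamma$-H\"older.

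\begin{definition}\label{def:class}
The class $\mathcal M$ consists of the laws of $(X,Y)$ such that $X$ is a weak solution of \eqref{sde} and
\[
\E[Y\mid X]=\varphi(X_T)+\int_0^Tg(X_t)\dd t,\qquad |Y-\E[Y\mid X]|\le M.
\]
Here $|x_0|$, $|A|$, $\|b\|_{C^\beta}$ and $\|g\|_{C^\beta}$ are at most $M$, and $\varphi$ is Borel with $|\varphi(x)|\le M(1+|x|)^M$.
\end{definition}

The basic case is $Y=\varphi(X_T)$. Since $b$ is bounded, $\sup_t|X_t|$ has Gaussian tails, and so
\begin{equation}\label{ymom}
\|m^C\|_k\le\|Y\|_k\le Ck^{M/2},\qquad k\ge2.
\end{equation}
Every square-integrable function $y$ of the discrete observations satisfies
\begin{equation}\label{pyth}
\|Y-y\|_2^2-\|Y-m^C\|_2^2=\|y-m^C\|_2^2=\|y-m^N\|_2^2+\|m^N-m^C\|_2^2 .
\end{equation}
The distance to $m^C$ thus controls both the error studied by \citet{ZH} and the loss due to discrete observation.

\subsection{Neural network regression estimator}

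If $N\le n$, we use all the times $t_i=is/N$. If $N>n$, we keep only $t_i=\lfloor iN/n\rfloor s/N$, $0\le i\le n$. In both cases the grid has $N_*=\min(N,n)$ cells, with lengths between $s/(2N_*)$ and $2s/N_*$.

A \emph{pooled network} of depth $L$ and width $S$ is a function
\[
y(x_0,\dots,x_{N_*})=y_2\Big(\sum_{i=1}^{N_*}y_1(t_{i-1},t_i,x_{i-1},x_i)\Big),
\]
where $y_1:\R^{2+2d}\to\R^S$ and $y_2:\R^S\to\R$ are fully connected ReLU networks with $L$ hidden layers of $S$ neurons. Put
\[
\Omega_n=\exp\big((\log n)^{4/5}\big),\qquad L_n=\lceil\Omega_n\rceil,\qquad S_n=\big\lceil\Omega_n\,n^{\frac d{2(2p+d)}}\big\rceil .
\]
Let $\mathcal Y_n$ be the set of functions $\cl_{\Omega_n}\circ\,y\circ\cl_{\Omega_n}$, where $y$ is a pooled network of depth $L_n$ and width $S_n$ whose weights, including biases, are bounded by $e^{\Omega_n}$. Given independent copies $(X^{(k)},Y^{(k)})$, $1\le k\le n$, the estimator is a measurable choice of
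\[
m_n\in\arg\min_{y\in\mathcal Y_n}\frac1n\sum_{k=1}^n\big|y(X^{(k)}_{t_0},\dots,X^{(k)}_{t_{N_*}})-\cl_{\Omega_n}Y^{(k)}\big|^2 .
\]
The minimum exists by compactness. The estimator does not use $A$, $b$, $g$ or $\varphi$. In $\E|m_n-m^C|^2$, it is evaluated on a new path, and the expectation is over that path and the sample.

\section{Main results}\label{sec:3}

\subsection{Predictions from continuous observations}

We begin with a lemma showing that forecasts depend holomorphically on the drift. A \emph{coefficient} is a finite sum $c(t,y)=\sum_i\mathbf 1_{I_i}(t)c_i(t,y)$ over intervals $I_i\subset[r,T]$, where the $c_i$ are bounded Borel functions with values in $\mathbb C^d\times\mathbb C$. We write $c=(c_b,c_g)$. Its \emph{size} is $\sum_i|I_i|^{1-H}\|c_i\|_\circ$. Here $\|c_i\|_\circ=\sup|c_i|$ if $H\le1/2$. If $H>1/2$, we add the $\alpha$-H\"older constant in $y$ and $|I_i|^{\alpha H'}$ times the $\alpha H'$-H\"older constant in $t$. The true coefficient $c^*=(b,g)$ has size at most $C$.

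For a real curve $\zeta\in C^{H'}[r,T]$ and a complex curve $h$ with $\|h\|_{\mathcal H}<\infty$, put $Z=\zeta+G^r$ and
\[
U_r(c,\zeta,h)=\E\Big[\Big(\varphi(Z_T)+\int_r^Tc_g(t,Z_t)\dd t\Big)\,\mathcal E\big(c_b(\cdot,Z)+\dot h-Ah\big)\Big].
\]
We omit $h$ when it is zero. The symbol $\Gamma=\Gamma(\zeta)$ stands for a bound of the form $C\exp(C\|\zeta\|^{1+\alpha})$.

\begin{lemma}\label{lem:hol}
Let $c$ have size at most a fixed constant.
\begin{enumerate}
\item[(i)] $|U_r(c,\zeta,h)|\le\Gamma(\zeta)\exp(C\|h\|_{\mathcal H}^2)$. If $c$ and $h$ depend holomorphically on finitely many parameters, with locally bounded size and norm, then $U_r(c,\zeta,h)$ is holomorphic in them.
\item[(ii)] If $h$ is real, then $U_r(c,\zeta+h,h')=U_r(c,\zeta,h+h')$.
\item[(iii)] If $c$ is real, the equation $X_t=\zeta_t+G^r_t+\int_r^te^{A(t-u)}c_b(u,X_u)\dd u$ has a weak solution. Its law is that of $Z$ weighted by $\mathcal E(c_b(\cdot,Z))$. For every solution, also when $\zeta$ is random and $\F_r$-measurable,
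\[
\E\Big[\varphi(X_T)+\int_r^Tc_g(t,X_t)\dd t\;\Big|\;\F_r\Big]=U_r(c,\zeta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=c_b(\cdot,Z)+\dot h-Ah$. By \eqref{cm}, $\|u\|_*\le C(1+\|\zeta\|+\|G^r\|)^\alpha+\|h\|_{\mathcal H}$. Since $2\alpha<2$, the bound in (i) follows from \eqref{mom}, the Gaussian tails of $\|G^r\|$ and the Cauchy--Schwarz inequality.

For a holomorphic family, $\mathcal Ku$ is holomorphic in $L^2[0,T]$ along each sample path. By Cauchy's estimates and the It\^o isometry, its power series can be integrated against $\mathrm dW$ term by term, and the result converges locally uniformly almost surely. The random variable defining $U_r$ is thus holomorphic and locally bounded in $L^1$. Morera's theorem completes (i).

Part (ii) is the Cameron--Martin formula for the shift of $W$ by $\int_0^\cdot\mathcal K(\dot h-Ah)$.

For (iii), the bound on $\|u\|_*$ gives Novikov's condition, so $Z$ solves the equation under the weighted measure. Conversely, every solution satisfies $\|X\|\le\|\zeta\|+\|G^r\|+C$. Novikov's condition therefore holds for $\mathcal E(-c_b(\cdot,X))$, conditionally on $\F_r$. This change of measure removes the drift $c_b$, and reversing it gives the stated law.
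\end{proof}

Write $U_r(\zeta)=U_r(c^*,\zeta)$ and $U^\delta_r(\zeta)=U_r(\mathbf 1_{[r+\delta,T]}c^*,\zeta)$, and omit the subscript when $r=s$. Note that $U_r^\delta(\zeta)$ depends only on the restriction of $\zeta$ to $[r+\delta,T]$. The curve $\zeta^s$ is determined by $(X_t)_{t\le s}$, so \eqref{restart} and Lemma~\ref{lem:hol}(iii) give
\begin{equation}\label{mC}
m^C=\int_0^sg(X_t)\dd t+U(\zeta^s).
\end{equation}
For real $h$, parts (i) and (ii) and Cauchy's estimate give
\begin{equation}\label{der}
|\partial_\lambda^kU_r(c,\zeta+\lambda h)|\le C_k\,\Gamma(\zeta+\lambda h)\,\|h\|_{\mathcal H}^k .
\end{equation}
We shall also use the Landau--Kolmogorov inequality on $[0,1]$,
\begin{equation}\label{LK}
\sup|w'|\le C_k\big(\sup|w|+(\sup|w|)^{1-1/k}(\sup|w^{(k)}|)^{1/k}\big).
\end{equation}
The next lemma expresses that the forecast has smoothness $p$ in the present state.

\begin{lemma}\label{lem:reg}
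Let $0<\delta\le T-s$.
\begin{enumerate}
\item[(i)] $|U(\zeta)-U^\delta(\zeta)|\le\Gamma(\zeta)\delta$.
\item[(ii)] There is a function $u$, holomorphic and bounded by $\Gamma(\zeta)$ on $\{v\in\mathbb C^d:|v|<\delta^H\}$, such that $|U(\zeta+\vec v)-u(v)|\le\Gamma(\zeta)\delta^{pH}$ for all real $v$ in this ball.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde c$ be zero or a real trigonometric polynomial with degree and coefficients bounded by $C$. Put $c^\delta=\mathbf 1_{[r,r+\delta)}\tilde c+\mathbf 1_{[r+\delta,T]}c^*$.

\emph{Step 1: holomorphic extension.} Let $\chi_t=\min(1,(t-r)/\delta)$ and $h=\chi\vec v$. Then $\dot h-Ah=\delta^{-1}\mathbf 1_{[r,r+\delta]}\vec v$, so $\|h\|_{\mathcal H}\le C|v|\delta^{-H}$ by \eqref{cm}. Let $c^{\delta,v}$ be $c^\delta$ with $\tilde c(y)$ replaced by $\tilde c(y+(1-\chi_t)\vec v_t)$. For real $v$, Lemma~\ref{lem:hol}(ii) gives
\[
U_r(c^\delta,\zeta+\vec v)=U_r(c^{\delta,v},\zeta,h).
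\]
By Lemma~\ref{lem:hol}(i), the right side is holomorphic and bounded by $\Gamma$ for complex $|v|<\delta^H$.

\emph{Step 2: coupling.} For $\gamma\in(0,1]$, consider the statements
\[
(\mathrm A_\gamma)\ \ |U_r(\zeta)-U_r^\delta(\zeta)|\le\Gamma\delta^\gamma,\qquad
(\mathrm B_\gamma)\ \ |U_r(\zeta+\vec v)-U_r(\zeta)|\le\Gamma|v|^\gamma .
\]
Each is required for every $T_1<T$, uniformly in $r\in[s,T_1]$, $\delta\le T-r$ and real $|v|\le1$, with constants that may depend on $T_1$. The statement $(\mathrm B_\gamma)$ extends to $v$ in any bounded set.

Assume $(\mathrm B_\gamma)$, and let $r'=r+\delta$ stay away from $T$. Let $X$ solve the equation of Lemma~\ref{lem:hol}(iii) for $c^*$. As $\tilde c$ is Lipschitz, the equation for $c^\delta$ has a unique pathwise solution $\tilde X$ on $[r,r']$ with the same $W$. Put
\[
D=\int_r^{r'}|c^*-\tilde c|(X_t)\dd t\le C\delta .
\]
Gronwall's inequality gives $\sup_{[r,r']}|X-\tilde X|\le CD$, and the two running integrals over $[r,r']$ differ by at most $CD$. From time $r'$ on, $X$ solves the same equation with noise $G^{r'}$ and the $\F_{r'}$-measurable curve
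\[
\zeta'_t=\zeta_t+G^r_t-G^{r'}_t+e^{A(t-r')}\big(X_{r'}-\zeta_{r'}-G^r_{r'}\big).
\]
Its norm is at most $\|\zeta\|+\|G^r\|+\|G^{r'}\|+C$. The corresponding curve for $\tilde X$ differs from it by $e^{A(t-r')}(\tilde X_{r'}-X_{r'})$. Apply Lemma~\ref{lem:hol}(iii) and $(\mathrm B_\gamma)$ at time $r'$, and then the Cauchy--Schwarz inequality. Since $1+\alpha<2$, we obtain
\begin{equation}\label{couple}
|U_r(\zeta)-U_r(c^\delta,\zeta)|\le\Gamma(\zeta)\|D^\gamma\|_2 .
\end{equation}
With $\tilde c=0$, this shows that $(\mathrm B_\gamma)$ implies $(\mathrm A_\gamma)$, because $(\mathrm A_\gamma)$ is trivial for $\delta$ bounded below.

\emph{Step 3: iteration.} The coefficient $z\mathbf 1_{[r,r+\delta)}c^*+\mathbf 1_{[r+\delta,T]}c^*$ has bounded size for $|z|\le2(T/\delta)^{1-H}$. The Schwarz lemma in $z$ gives $(\mathrm A_{1-H})$.

Next, $(\mathrm A_\gamma)$ implies $(\mathrm B_{\gamma'})$ whenever $\gamma'\le1$ and $\gamma'H<\gamma$. To see this, take a unit vector $v$ and put $w(\lambda)=(U_r^{\delta/2}-U_r^\delta)(\zeta+\lambda\vec v)$ on $[0,1]$. Then $|w|\le\Gamma\delta^\gamma$, and $|w^{(k)}|\le C_k\Gamma\delta^{-kH}$ by Step 1. Choose $k$ so that $\gamma_1=\gamma(1-1/k)>\gamma'H$. By \eqref{LK},
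\[
|w(\lambda)-w(0)|\le\Gamma\delta^{\gamma_1}\min(1,\lambda\delta^{-H})\le\Gamma\lambda^{\gamma'}\delta^{\gamma_1-\gamma'H}.
\]
Sum over $\delta=2^{-j}(T-r)$, $j\ge0$. The remaining term $U_r^{T-r}(\zeta+\lambda\vec v)$ is Lipschitz in $\lambda$ by Step 1, so $(\mathrm B_{\gamma'})$ follows. Iterating $\gamma\mapsto\min(1,\gamma/\sqrt H)$ finitely many times gives $(\mathrm B_1)$ and $(\mathrm A_1)$. This proves (i).

\emph{Step 4: proof of (ii).} We may assume $\delta\le(T-s)/2$, since otherwise $u=0$ will do. Choose $\tilde c$ with $|c^*(y)-\tilde c(y)|\le C|y-\zeta_s|^\beta$. For $\beta=0$, take $\tilde c=0$. Otherwise, take the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $z\mapsto c^*(\zeta_s+\arcsin z)$ at zero, and substitute $z=\sin(y-\zeta_s)$, coordinatewise. Let $u(v)=U_s(c^\delta,\zeta+\vec v)$, extended as in Step 1.

Apply \eqref{couple} with $\gamma=1$ to the curve $\zeta+\vec v$. On $[s,s+\delta]$ we have $|X_t-\zeta_s|\le C\delta^{H'}(1+\|\zeta\|+\|G^s\|)$. Hence $\|D\|_2\le\Gamma\delta^{1+\beta H'}\le\Gamma\delta^{pH}$.
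\end{proof}

We now introduce coordinates for the memory. Let $\delta_j=2^{-j}(T-s)$ for $j\ge0$. Let $\chi_j$ be the piecewise linear function on $[0,T-s]$ with nodes $\delta_i$ and values $\chi_j(\delta_i)=\mathbf 1_{\{i=j\}}$. For $j,l\ge0$, put
\[
e_{j,l}(s+\tau)=\delta_j^H\chi_j(\tau)\Big(\frac{4(\tau-2\delta_j)}{7\delta_j}\Big)^l,\qquad
\xi_{j,l}=\frac{\delta_j^{-H}}{2\pi}\int_0^{2\pi}\theta^s\big(2\delta_j+\tfrac74\delta_je^{\mathrm i\omega}\big)e^{-\mathrm il\omega}\dd\omega .
\]
The $\xi_{j,l}$ are rescaled Taylor coefficients of $\theta^s$ at $2\delta_j$. They are real centered Gaussian vectors, with bounded variances by \eqref{theta}. On the support of $\chi_j$, the quotient in $e_{j,l}$ has modulus at most $6/7$. Using \eqref{cm} on the two intervals that form this support, we get
\begin{equation}\label{basis}
\|e_{j,l}v\|_{\mathcal H}\le C(7/8)^l|v|,\qquad\|e_{j,l}\|\le C\delta_j^{H-H'}(7/8)^l .
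\end{equation}
As the $\chi_j$ sum to one on $(0,T-s]$, we have $\zeta^s=\vec X_s+\sum_{j,l}e_{j,l}\xi_{j,l}$.

Let $\eps>0$ be small, and let $C_1$ be a large constant. Put
\[
\Lambda=\log(1/\eps),\quad J=\lceil C_1\Lambda\rceil,\quad R=C_1\sqrt\Lambda,\quad q=\big\lceil(2R\eps^{-1/p})^{1/2}\big\rceil,\quad\eta=2R/q^2\asymp\eps^{1/p}.
\]
Divide $[-R,R]^d$ into $q^{2d}$ cubes $Q$ of side $\eta$. We write $\eps^{-o(1)}$ for a quantity that is at most $C_\kappa\eps^{-\kappa}$ for every $\kappa>0$. Let $\xi=(\xi_{j,l})_{j,l\le J}$, and for deterministic $y=(y_{j,l})_{j,l\le J}$ define
\[
h(y)=\sum_{j,l\le J}e_{j,l}y_{j,l},\qquad F(x,y)=U\big(\vec x+h(y)\big).
\]
Let $\mathcal B$ be the box of all real $(x,y)$ with coordinates in $[-R,R]$. On $\mathcal B$ the curve $\vec x+h(y)$ has norm at most $CR$, so $\Gamma=\eps^{-o(1)}$.

\begin{proposition}\label{prop:poly}
The following hold for large $C_1$ and small $\eps$.
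\begin{enumerate}
\item[(i)] $\|U(\zeta^s)-F(\cl_RX_s,\cl_R\xi)\|_2\le C\eps$.
\item[(ii)] $|\nabla_{y_{j,l}}F|\le\eps^{-o(1)}\delta_j^{1/2}$ on $\mathcal B$.
\item[(iii)] There is a set of $V\le\exp(C\Lambda^{3/4}\log\Lambda)$ monomials in $(x,y)$, of degree at most $\Lambda^C$, with the following property. For each cube $Q$, some linear combination $P_Q$ of them, with coefficients bounded by $\exp(\Lambda^C)$, satisfies $|F-P_Q|\le\eps^{1-o(1)}$ on $\mathcal B\cap\{x\in Q\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On $[s+\delta_J,T]$, the curves $\zeta^s$ and $\vec X_s+h(\xi)$ differ by $h'=\sum_{j\le J<l}e_{j,l}\xi_{j,l}$. All curves involved have norm at most $\Xi=C|X_s|+\sum_{j,l}\|e_{j,l}\||\xi_{j,l}|$, which has Gaussian tails by \eqref{basis}. Lemma~\ref{lem:reg}(i), and \eqref{der} applied to $U^{\delta_J}$, give
\[
|U(\zeta^s)-F(X_s,\xi)|\le Ce^{C\Xi^{1+\alpha}}\big(\delta_J+\|h'\|_{\mathcal H}\big).
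\]
The $L^2$ norm of the right side is at most $CJ(7/8)^J$. Clipping changes the arguments with probability at most $CJ^2e^{-R^2/C}$, and the values with and without clipping are bounded in $L^4$. This proves (i).

(ii) Let $\zeta=\vec x+h(y)$, let $v$ be a unit vector, and put $w(\lambda)=U(\zeta+\lambda e_{j,l}v)-U(\zeta)$ on $[0,1]$. By \eqref{der}, $|w''|\le\Gamma$. For $j\ge1$, the value $U^{2\delta_j}(\zeta+\lambda e_{j,l}v)$ does not depend on $\lambda$, so $|w|\le\Gamma\delta_j$ by Lemma~\ref{lem:reg}(i). For $j=0$ this bound is trivial. Now use \eqref{LK} with $k=2$.

(iii) We first fix $x$ and approximate in $y$. Let $j_0=\lceil\Lambda^{1/2}\rceil$ and $I_j=[s+\delta_{j+1},s+\delta_j)$. Attach a complex multiplier to each short time scale:
\[
c^z=\mathbf 1_{[s+\delta_{j_0},T]}c^*+\sum_{j=j_0}^{J-1}z_j\mathbf 1_{I_j}c^*,\qquad\Phi(z,y)=U_s\big(c^z,\vec x,h(y)\big).
\]
By Lemma~\ref{lem:hol}, $\Phi$ is entire. When all $z_j=1$ and $(x,y)\in\mathcal B$, it equals $U^{\delta_J}(\vec x+h(y))$, which is within $\eps$ of $F(x,y)$.

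Split $y=(y',y'')$ according to $l\le\Lambda^{1/4}$ or $l>\Lambda^{1/4}$. Let $\rho_1=\exp(c_0\Lambda^{1/2})$ and $\rho_2=\exp(c_0\Lambda^{1/4})$, with $c_0>0$ small. On the polydisc $|z|_\infty\le\rho_1$, $|y''|_\infty\le\rho_2R$, the size of $c^z$ is at most $C+C\rho_1\delta_{j_0}^{1-H}\le C$, and
\[
\|h(0,y'')\|_{\mathcal H}\le CJR\rho_2(7/8)^{\Lambda^{1/4}}\le C.
\]
Lemma~\ref{lem:hol} now gives two bounds on this polydisc:
\begin{equation}\label{two}
|\Phi|\le e^\Lambda\ \text{ for real }|y'|_\infty\le R,\qquad|\Phi|\le e^{C\Lambda^3}\ \text{ for complex }|y'|_\infty\le2R .
\end{equation}
For the first, move $h(y',0)$ into the curve by Lemma~\ref{lem:hol}(ii). For the second, use $\|h(y',0)\|_{\mathcal H}\le CJR$.

Expand $\Phi=\sum_{\nu,\mu}\Phi_{\nu,\mu}(y')z^\nu(y'')^\mu$. There are at most $C\Lambda^2$ variables. By Cauchy's estimates and the first bound in \eqref{two}, the terms with $|\nu|=i$ and $|\mu|=k$ contribute at most
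\[
e^\Lambda(C\Lambda^2/\rho_1)^i(C\Lambda^2/\rho_2)^k
\]
when all $z_j=1$ and $(x,y)\in\mathcal B$. At the cost of an error $\eps$, we may therefore keep only $|\nu|\le C\Lambda^{1/2}$ and $|\mu|\le C\Lambda^{3/4}$. This leaves at most $\exp(C\Lambda^{3/4}\log\Lambda)$ terms.

Each remaining $\Phi_{\nu,\mu}$ depends on few variables. Indeed, it can be computed after setting $z_j=0$ wherever $\nu_j=0$. For such $z$ and real $y$, the value $\Phi=U_s(c^z,\vec x+h(y))$ involves the curve only on $[s+\delta_{j_0},T]$ and on the intervals $I_j$ with $\nu_j>0$. Only $\chi_j$ and $\chi_{j+1}$ contribute on $I_j$. Thus $\Phi_{\nu,\mu}$ involves at most $j_0+1+2|\nu|\le C\Lambda^{1/2}$ values of $j$, and hence at most $C\Lambda^{3/4}$ coordinates of $y'$. By the identity theorem, this remains true for complex $y'$.

Truncate the Taylor series of $\Phi_{\nu,\mu}$ at degree $\Lambda^4$ in each of these coordinates. By the second bound in \eqref{two}, the total error is at most $e^{C\Lambda^3}2^{-\Lambda^4}\le\eps$. We obtain a polynomial $P_x(y)$ within $3\eps$ of $F(x,y)$, with coefficients bounded by $e^{C\Lambda^3}$. Its monomials lie in a set of cardinality at most $\exp(C\Lambda^{3/4}\log\Lambda)$ that does not depend on $x$.

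Now fix $y$ and a cube $Q$. Apply Lemma~\ref{lem:reg}(ii) at the center of $Q$ with $\delta^H=\sqrt d\,\eta$, and truncate the Taylor series of $u$ at total degree $J$. The cube lies in the ball of half the radius. Hence $F(\cdot,y)$ is within $\Gamma(\eta^p+2^{-J})\le\eps^{1-o(1)}$ of a polynomial of degree $J$ on $Q$. Let $x_k$ be the $(J+1)^d$ tensor Chebyshev nodes of $Q$, with Lagrange polynomials $\mathcal L_k$. Then $\sum_k|\mathcal L_k|\le C(\log J)^d$ on $Q$, and the coefficients of $\mathcal L_k$ are at most $e^{C\Lambda^2}$. The polynomial $P_Q=\sum_k\mathcal L_k(x)P_{x_k}(y)$ has the required properties.
\end{proof}

\subsection{Predictions from discrete observations}

The variables $\xi_{j,l}$ are integrals against the unobserved noise. To recover them we must subtract the drift from the observed increments, which requires estimates for occupation integrals.

Consider a grid $0=t_0<t_1<\dots<t_{N_*}=s$ with cells of length at most $\Delta\le\min(s/8,1/2)$. Let $v^+$ be the right endpoint of the cell containing $v$. Fix an integer $k_0>\max(\beta,1/H)$.

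\begin{lemma}\label{lem:occ}
Let $\|w\|_{L^2[0,s]}\le1$, let $f$ be Borel, and let $\kappa>0$.
\begin{enumerate}
\item[(i)] If $|f(x)|\le1+|x|$, then $\big\|\int_0^sw(v)\big(f(X_v)-f(X_{v^+})\big)\dd v\big\|_2\le C\Delta^{1/2-\kappa}$.
\item[(ii)] Suppose $|f|\le1$, and $f$ is orthogonal to the polynomials of degree less than $k_0$ on each cube of a tiling of $\R^d$ with any side $\eta\le1$. Then $\|\int_0^sw(v)f(X_v)\dd v\|_2\le C\eta^{1/(2H)-\kappa}$. If $b=0$, this holds with $\kappa=0$, and
\begin{equation}\label{decay}
|\E[f(X_{r+\tau})\mid\F_r]|\le C\min\big(1,(\eta/\tau^H)^{k_0}\big),\qquad 0\le r<r+\tau\le T.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $b=0$. Given $\F_r$, the vector $X_{r+\tau}$ is Gaussian with mean $\zeta^r_{r+\tau}$ and covariance
\[
\Sigma(\tau)=\tau^{2H}\operatorname{Cov}\Big(\int_0^1e^{A\tau(1-u)}\dd B_u\Big)-\operatorname{Cov}\theta^r(\tau).
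\]
By \eqref{theta}, $|\Sigma|\le C\tau^{2H}$, $|\dot\Sigma|\le C\tau^{2H-1}$ and $\|\dot\zeta^r_{r+\tau}\|_4\le C\tau^{H-1}$. For a unit vector $y$, Step 1 of Lemma~\ref{lem:reg} provides a curve $h$ with $h_{r+\tau}=y$ and $\|h\|_{\mathcal H}\le C\tau^{-H}$. Since $h_t=\E[G^r_t\int\mathcal K(\dot h-Ah)\cdot\mathrm dW]$, we get $1\le(y^\top\Sigma y)^{1/2}\|h\|_{\mathcal H}$. All eigenvalues of $\Sigma(\tau)$ are therefore of order $\tau^{2H}$.

In case (i), differentiating the Gaussian density gives $\|\partial_\tau\E[f(X_{r+\tau})\mid\F_r]\|_2\le C/\tau$. Put $D_v=f(X_v)-f(X_{v^+})$. Conditioning on $\F_{u^+}$ when $v\ge u+2\Delta$, we obtain
\[
|\E D_uD_v|\le C\min(1,\Delta/|v-u|).
\]
By Young's inequality, the second moment in (i) is at most $C\Delta\log(1/\Delta)$.

In case (ii), when $\eta\le\tau^H$, subtract from the conditional density its Taylor polynomial of degree $k_0-1$ on each cube. This gives \eqref{decay}. The right side of \eqref{decay} also bounds $|\E f(X_r)f(X_{r+\tau})|$, and its integral in $\tau$ is at most $C\eta^{1/H}$. Young's inequality again gives the claim.

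For general $b$, Lemma~\ref{lem:hol}(iii) and \eqref{mom} show that the law of $X$ has a density with all moments bounded, relative to the law for $b=0$. The $L^2$ norm of either integral is thus at most $C_k$ times its $L^k$ norm for $b=0$, for every $k>2$. Interpolate between the $L^2$ bound above and the trivial $L^4$ bound, with $k$ close to $2$.
\end{proof}

Extend the cubes $Q$ to a tiling of $\R^d$. Let $b_\eta$ and $g_\eta$ be the $L^2$ projections of $b$ and $g$ onto the polynomials of degree less than $k_0$ on each cube. Then $|b-b_\eta|+|g-g_\eta|\le C\eta^\beta$. Define $\Psi_{j,l}(v)$ by the formula for $\xi_{j,l}$, with $\Psi(\tau,v)$ in place of $\theta^s(\tau)$; for complex $\tau$, the integral in \eqref{psi} runs along the segment. Let $\bar t_i$ be the point of $[\Delta,s-\Delta]$ nearest to $t_i$, and put
\begin{equation}\label{hat}
\begin{aligned}
\hat\xi_{j,l}&=\sum_i\Psi_{j,l}(\bar t_i)\Big(X_{t_i}-X_{t_{i-1}}-(t_i-t_{i-1})\big(AX_{t_i}+b_\eta(X_{t_i})\big)\Big),\\
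\hat g&=\sum_i(t_i-t_{i-1})g_\eta(X_{t_i}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:feat}
If $\Delta\le C\eps^2$, then $\|\hat\xi_{j,l}-\xi_{j,l}\|_2\le\delta_j^{-1/2}\eps^{1-o(1)}$ and $\|\hat g-\int_0^sg(X_t)\dd t\|_2\le\eps^{1-o(1)}$.
\end{lemma}

\begin{proof}
The second bound follows from the two parts of Lemma~\ref{lem:occ}, since $\eta^p\le\eps$. For the first we may assume $a\ne0$, as otherwise $\Psi=0$.

\emph{Bounds on the kernel.} Put $v'=s-v$ and $\varrho=\min(v,v')$. We claim that, for $\operatorname{Re}\tau>0$ and $|\tau|\le4T$,
\begin{equation}\label{kb}
|\Psi(\tau,v)|\le C|\tau|^a\varrho^{-\max(a,0)},\qquad|\partial_v\Psi(\tau,v)|\le C|\tau|^a\varrho^{-1-a}.
\end{equation}
The substitution $u=v'y$ in \eqref{psi} gives
\[
\Psi=\frac{\sin\pi a}{\pi}v^{-a}I(v'),\qquad I(v')=\int_0^{\tau/v'}\psi(v'y)\frac{y^a}{1+y}\dd y,\qquad\psi(u)=e^{A(\tau-u)}(s+u)^a .
\]
On the path of integration, $\psi$ and $\psi'$ are bounded and $|1+y|\ge\max(1,|y|)$. Thus $|I|\le C(|\tau|/v')^a$ if $a>0$, and $|I|\le C$ if $a<0$. This is the first bound. In both cases we also have $|I|\le C(|\tau|/v')^{1+a}$. In $I'$, the boundary term is at most $C|\tau|^av'^{-1-a}$ and the integral term is at most $C(|\tau|/v')^{1+a}$. The second bound follows.

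\emph{Approximation by step functions.} Suppose $|f'|\le\varrho^{-1-a}$ on $(0,s)$, and let $f^\Delta=f(\bar t_i)$ on $(t_{i-1},t_i]$. We claim that
\begin{equation}\label{step}
\|f-f^\Delta\|_{\dot H^{-a}}\le C\Delta^{1/2}.
\end{equation}
For $v$ in the $i$th cell, $|v-\bar t_i|\le\Delta$ and $\varrho(\bar t_i)\ge\varrho(v)/2$. So $e=f-f^\Delta$ satisfies $|e|\le C\Delta\varrho^{-1-a}$ where $\varrho\ge2\Delta$, and $|e|\le C\max(\varrho^{-a},\Delta^{-a})$ elsewhere. If $a>0$, integration gives $\|e\|_{L^{1/H}}\le C\Delta^{1/2}$, and \eqref{sob} applies.

If $a<0$, put $\sigma=-a$. A function $e_1$ with total variation $\operatorname{TV}(e_1)$ satisfies
\[
\|e_1(\cdot+y)-e_1\|_{L^2}^2\le\min\big(4\|e_1\|_{L^2}^2,\ 2|y|\sup|e_1|\operatorname{TV}(e_1)\big).
\]
By \eqref{sob}, $\|e_1\|_{\dot H^\sigma}^2\le C\|e_1\|_{L^2}^{2-4\sigma}(\sup|e_1|\operatorname{TV}(e_1))^{2\sigma}$. Let $e_1$ be the restriction of $e$ to $\{\lambda\le\varrho<2\lambda\}$, where $\lambda=2^i\Delta$ and $i\ge1$. Then $\sup|e_1|\le C\Delta\lambda^{\sigma-1}$ and $\operatorname{TV}(e_1)\le C\lambda^\sigma$, so $\|e_1\|_{\dot H^\sigma}^2\le C\Delta(\Delta/\lambda)^{2H}$. The restriction to $\{\varrho<2\Delta\}$ obeys the same bounds with $\lambda=\Delta$. Summing the norms proves \eqref{step}.

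\emph{Conclusion.} By \eqref{kb} and \eqref{step}, $\tau\mapsto\Psi(\tau,\cdot)$ is locally bounded in $\dot H^{-a}$, and hence holomorphic with values there. So $\theta^s(\tau)=\int\Psi(\tau,v)\dd B_v$ for complex $\tau$ as well, and $\xi_{j,l}=\int\Psi_{j,l}\dd B$. Since $a-H=-1/2$, the kernel $\Psi_{j,l}$ satisfies \eqref{kb} with $\delta_j^{-1/2}$ in place of $|\tau|^a$. In particular, $\|\Psi^\Delta_{j,l}\|_{L^2}\le C\delta_j^{-1/2}$. With $f(x)=Ax+b_\eta(x)$,
\[
\hat\xi_{j,l}-\xi_{j,l}=\int_0^s(\Psi_{j,l}^\Delta-\Psi_{j,l})\dd B+\int_0^s\Psi_{j,l}^\Delta(v)\Big((b-b_\eta)(X_v)+f(X_v)-f(X_{v^+})\Big)\dd v .
\]
Now apply \eqref{step} and Lemma~\ref{lem:occ}.
\end{proof}

The factor $\delta_j^{-1/2}$ lost here is cancelled by the factor $\delta_j^{1/2}$ in Proposition~\ref{prop:poly}(ii). Moreover, the statistics \eqref{hat} are sums over cells, so a pooled network can compute them.

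\begin{proposition}\label{prop:net}
Fix $C_0$. Let $\eps$ be small, let $\eps^{-2}\le N_*\le\eps^{-C_0}$, and let all cells have length between $s/(2N_*)$ and $\Delta=2s/N_*$. For every law in $\mathcal M$, there is a pooled network $y$ with
\[
\text{depth}\le\Lambda^C,\qquad\text{width}\le\eps^{-d/(2p)}\exp(C\Lambda^{3/4}\log\Lambda),\qquad\text{weights}\le\exp(\Lambda^C),
\]
such that $|y|\le\Lambda^M$, $y=y\circ\cl_R$ and $\|y-m^C\|_2\le\eps^{1-o(1)}$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the event that all $X_{t_i}$, $i\ge1$, lie in $[-R,R]^d$ at distance at least $e^{-\Lambda^2}$ from the faces of the cubes. When $b=0$, each coordinate of $X_{t_i}$ is Gaussian with variance at least $t_1^{2H}/C\ge\eps^C$. A union bound, the change of measure used in Lemma~\ref{lem:occ}, and the Gaussian tails of $\sup|X_t|$ give $\mathbb P(\mathcal G^c)\le\eps^4$.

The inner network first clips the states at $R$. On $\mathcal G$, it finds the coefficients of $b_\eta$ and $g_\eta$ by Lemma~\ref{lem:nn}(ii), and evaluates $\Psi_{j,l}(\bar t_i)$ by Lemma~\ref{lem:nn}(iii). By Lemma~\ref{lem:nn}(i), it then returns the summands in \eqref{hat}, for $j,l\le J$, to within $e^{-\Lambda^2}$. It also returns $x_i-x_{i-1}$. After summation, the outer network thus knows $X_s$ exactly, and has values $\tilde g$ and $\tilde\xi$ within $N_*e^{-\Lambda^2}$ of $\hat g$ and $\hat\xi$.

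The outer network finds the coefficients of $P_Q$ for the cube containing $X_s$. It evaluates $\tilde g+P_Q(X_s,\cl_R\tilde\xi)$ to within $\eps$, and clips the result at $\Lambda^M$. By Lemma~\ref{lem:nn}, width $q^dV\Lambda^C$ suffices, with the stated depth and weights.

On $\mathcal G$, parts (ii) and (iii) of Proposition~\ref{prop:poly} give
\[
|P_Q(X_s,\cl_R\tilde\xi)-F(X_s,\cl_R\xi)|\le\eps^{1-o(1)}+\eps^{-o(1)}\sum_{j,l\le J}\delta_j^{1/2}|\tilde\xi_{j,l}-\xi_{j,l}| .
\]
By Lemma~\ref{lem:feat}, Proposition~\ref{prop:poly}(i) and \eqref{mC}, it follows that $\|(y-\cl_{\Lambda^M}m^C)\mathbf 1_{\mathcal G}\|_2\le\eps^{1-o(1)}$. The event $\mathcal G^c$ contributes at most $2\Lambda^M\eps^2$. Finally, \eqref{ymom} with $k=\Lambda$ gives $\|m^C-\cl_{\Lambda^M}m^C\|_2\le\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $H\in(0,1)$ and $\beta\ge0$, with $\beta>1-1/(2H)$ if $H>1/2$, and let $p=\beta+1/(2H)$. For every $\kappa\in(0,1)$ there is a constant $C$ such that, for all $n\ge2$ and $N\ge1$,
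\[
\sup_{\mathcal M}\E|m_n-m^C|^2\le C\Big(n^{-\frac{2p}{2p+d}}+\frac1N\Big)^{1-\kappa}.
\]
\end{theorem}

\begin{proof}
We first derive an oracle inequality in the standard way \citep[Chapter 11]{Gyo}. A function in $\mathcal Y_n$ has at most $CL_nS_n^2$ parameters. By induction over the layers, it is Lipschitz in them with constant $n(CS_ne^{\Omega_n})^{CL_n}$, uniformly in the input. Hence $\mathcal Y_n$ has a $1/n$-net in the supremum norm whose cardinality $\mathcal N$ satisfies $\log\mathcal N\le C\Omega_n^5n^{d/(2p+d)}$.

Let $m$ be either $m^C$ or $m^N$. Let $\bar Y=\cl_{\Omega_n}Y$, and let $\bar m$ be the corresponding conditional mean of $\bar Y$. By \eqref{ymom}, $\|m-\bar m\|_2^2\le C/n$. The variable $D_y=(y-\bar Y)^2-(\bar m-\bar Y)^2$ satisfies
\[
\E D_y=\|y-\bar m\|_2^2,\qquad|D_y|\le4\Omega_n^2,\qquad\E D_y^2\le16\Omega_n^2\,\E D_y .
\]
Write $\bar D_y$ for its sample mean. Bernstein's inequality and a union bound over the net give $\E\sup_y(\E D_y-2\bar D_y)\le C\Omega_n^2(1+\log\mathcal N)/n$. Since $m_n$ minimizes $\bar D_y$,
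\begin{equation}\label{oracle}
\E|m_n-m|^2\le C\inf_{y\in\mathcal Y_n}\|y-m\|_2^2+C\Omega_n^7\,n^{-\frac{2p}{2p+d}} .
\end{equation}

Take $m=m^C$ and $\eps^2=n^{-2p/(2p+d)}+1/N$. As $\Omega_n=n^{o(1)}$, the last term is at most $C\eps^{2-2\kappa}$. If $\eps$ exceeds a small constant, the choice $y=0$ proves the claim.

Otherwise, note that $1/N_*\le\eps^2\le2N_*^{-2p/(2p+d)}$, so Proposition~\ref{prop:net} applies. Also $n$ is large, $\Lambda\le\log n$, and $\eps^{-d/(2p)}\le n^{d/(2(2p+d))}$. After adding idle neurons and identity layers, the network of that proposition therefore belongs to $\mathcal Y_n$. Inserting it in \eqref{oracle} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
For every law in $\mathcal M$, $\ \lim_{n\to\infty}\sup_{N\ge1}\E|m_n-m^N|^2=0$.
\end{corollary}

\begin{proof}
By \eqref{pyth} and Theorem~\ref{thm:upper}, the supremum over $N>N_0$ has upper limit at most $CN_0^{-1/2}$. It remains to treat each fixed $N$. Bounded ReLU networks with clipped inputs are dense in $L^2$ of any probability measure on $\R^{dN}$. Each of them belongs to $\mathcal Y_n$ for large $n$: using the gate \eqref{gate} and piecewise linear functions of $t_i$, the inner network can place the clipped $x_i$ in the $i$th block of its output. Now apply \eqref{oracle} with $m=m^N$.
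\end{proof}

\begin{remark}
A single fully connected network, as used by \citet{ZH}, also attains a polynomial rate. Put $\eps^2=n^{-2p/(6p+d)}+1/N$, and thin the grid to $\lceil\eps^{-2}\rceil$ cells. Placing the copies of $y_1$ side by side turns the network of Proposition~\ref{prop:net} into a fully connected one with $\eps^{-4-d/p-o(1)}$ parameters. The proof of Theorem~\ref{thm:upper} then gives \eqref{rate} with $2p/(6p+d)$ in place of $2p/(2p+d)$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Every estimator $\hat m$ based on $n$ independent copies of $((X_t)_{t\le s},Y)$ satisfies $\sup_{\mathcal M}\E|\hat m-m^C|^2\ge C^{-1}n^{-2p/(2p+d)}$.
\item[(ii)] Let $H\ne1/2$, let $X=B$, and let $Y$ be the first coordinate of $B_T$. Then, for all $N\ge1$,
\[
C^{-1}N^{-1}\le\|m^N-m^C\|_2^2\le CN^{-1}.
\]
\end{enumerate}
Consequently, for $H\ne1/2$, every method that sees the paths only at the times $is/N$ has maximal risk at least $C^{-1}(n^{-2p/(2p+d)}+N^{-1})$ over $\mathcal M$.
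\end{theorem}

\begin{proof}
(i) Take $X=B$ and $\varphi=0$. Choose a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that is orthogonal to the polynomials of degree less than $k_0$. Let $1/\eta$ be a large integer. For $\omega\in\{0,1\}^{\eta^{-d}}$, put
\[
f_\omega(x)=\sum_{k\in\{0,\dots,1/\eta-1\}^d}\omega_k\psi(x/\eta-k),\qquad g_\omega=c_1\eta^\beta f_\omega .
\]
For a small constant $c_1$, we have $\|g_\omega\|_{C^\beta}\le M$ and $T\sup|g_\omega|\le1/4$. Let $Y$ take the values $\pm1/2$, with $\E[Y\mid X]=\int_0^Tg_\omega(B_t)\dd t$. These laws belong to $\mathcal M$. By \eqref{decay}, their predictions are
\begin{equation}\label{mo}
m_\omega=c_1\eta^\beta\Big(\int_0^sf_\omega(B_t)\dd t+O(\eta^{1/H})\Big).
\end{equation}
By Lemma~\ref{lem:occ}(ii), the Kullback--Leibler divergence of the sample under $\omega$ from the sample under $0$ is at most $4n\|m_\omega\|_2^2\le Cn\eta^{2p}$.

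The Varshamov--Gilbert bound gives at least $2^{\eta^{-d}/8}$ vectors $\omega$, including $0$, with pairwise Hamming distances at least $\eta^{-d}/8$. For two of them, $f=f_\omega-f_{\omega'}$ is supported in $[0,1]^d$ and satisfies $|f|\le1$, $|\nabla f|\le C/\eta$ and $\int f^2\ge1/C$. We claim that, for small $\eta$,
\begin{equation}\label{sep}
\Big\|\int_0^sf(B_t)\dd t\Big\|_2^2\ge\eta^{1/H}/C .
\end{equation}
The left side equals $2\eta^{1/H}\int_0^s\int_0^\infty\Pi_\eta(u,\lambda)\dd\lambda\dd u$, where
\[
\Pi_\eta(u,\lambda)=\E\big[f(B_u)f(B_{u+\eta^{1/H}\lambda})\big]\mathbf 1_{\{u+\eta^{1/H}\lambda\le s\}} .
\]
By \eqref{decay}, $|\Pi_\eta|\le C\min(1,\lambda^{-k_0H})$, which is integrable.

Fix $u\in(0,s)$ and $\lambda>0$. As $\eta\to0$, the correlation of $B_u$ with $B_{u+\eta^{1/H}\lambda}-B_u$ tends to zero. The total variation distance between their joint law and the product of their laws therefore tends to zero. Let $\phi_u$ be the density of $B_u$, and let $Z$ be standard normal. Uniformly in $f$,
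\[
\Pi_\eta(u,\lambda)=\int\phi_u(x)f(x)\,\E f(x+\eta\lambda^HZ)\dd x+o(1).
\]
Put $\tilde f=f\sqrt{\phi_u}$. As $\sqrt{\phi_u}$ is Lipschitz, the integral differs by $o(1)$ from $\int\tilde f(x)\E\tilde f(x+\eta\lambda^HZ)\dd x$, which is nonnegative by Plancherel's theorem. For $u\ge s/2$, the integral is also at least $1/C-C\lambda^H$, by the gradient bound. Fatou's lemma, applied along any sequence of $\eta\to0$ and of functions $f$, now gives \eqref{sep}.

By \eqref{mo} and \eqref{sep}, the predictions are separated by $\eta^p/C$ in $L^2$. Choose $1/\eta=\lceil C_2n^{1/(2p+d)}\rceil$ with $C_2$ large. The divergences are then at most $1/16$ of the logarithm of the number of hypotheses. Fano's inequality \citep[Theorem 2.5]{Tsy} gives the lower bound $\eta^{2p}/C$.

(ii) We may take $d=1$. Then $m^C=\int_0^s(1+\Psi(T-s,v))\dd B_v$, and $m^N=\int_0^sf\dd B$ for a function $f$ that is constant on each cell. The upper bound follows from \eqref{kb} and \eqref{step} for large $N$, and is trivial for bounded $N$.

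For the lower bound, \eqref{psi} shows that $\Psi(T-s,v)=v^{-a}\psi_0(v)$, where $\psi_0$ is continuous and nonzero at $0$. Since $a\ne0$, we can choose $w\in C_c^\infty(0,1)$ with $\int w=0$ and $\int v^{-a}w(v)\dd v\ne0$. Let $\lambda=\min(\lambda_0,s/N)$, with $\lambda_0$ a small constant. As $f$ is constant on $(0,\lambda)$, duality gives
\[
\lambda^{1-a}/C\le\Big|\int(1+\Psi-f)(v)\,w(v/\lambda)\dd v\Big|\le C\|m^C-m^N\|_2\,\|w(\cdot/\lambda)\|_{\dot H^a}.
\]
The last norm equals $C\lambda^{1/2-a}$, so $\|m^C-m^N\|_2^2\ge\lambda/C$. The final assertion follows from (i), (ii) and \eqref{pyth}.
\end{proof}

\section{Examples}\label{sec:4}

\subsection{Fractional Brownian motion and the fractional Ornstein--Uhlenbeck process}

For the fBm, and for the fractional Ornstein--Uhlenbeck process with constant coefficients, $b$ is constant after rescaling, so every $\beta$ is admissible. Given $\kappa$, choose the width for a sufficiently large $\beta$. Theorem~\ref{thm:upper} gives
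\begin{equation}\label{param}
\E|m_n-m^C|^2\le C\big(n^{-1}+N^{-1}\big)^{1-\kappa}
\end{equation}
for $Y=\varphi(X_T)$ and any Borel $\varphi$ of polynomial growth. This includes conditional means and conditional probabilities. For the fBm with $H\neq1/2$, Theorem~\ref{thm:lower}(ii) shows that discrete observation costs exactly the order $1/N$. This agrees with the simulations of \citet{ZH}, whose errors hardly change for $N\ge2^9$.

\subsection{Nonlinear equations}

The fractional Cox--Ingersoll--Ross process is $f(X_t)$, where $X$ is a fractional Ornstein--Uhlenbeck process and $f(x)=\sigma^2x|x|/4$. Since $f$ is a bijection, we may apply $f^{-1}$ to the observations and take $\varphi=f$. Then \eqref{param} holds again. It also holds, in every dimension, whenever $b$ and $g$ are bounded together with all their derivatives.

At the other extreme, let $\mathrm dX_t=-\operatorname{sgn}(X_t)\dd t+\mathrm dB_t$ with $d=1$ and $H\le1/2$, and let $Y=\mathbf 1_{\{X_T>0\}}$. Theorem~\ref{thm:upper} applies with $\beta=0$ and gives the bound $C(n^{-1/(1+H)}+N^{-1})^{1-\kappa}$.

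\section{Conclusions}\label{sec:5}

Least squares over pooled ReLU networks learns the continuous-observation forecast of a nonlinear fractional equation at a polynomial rate, uniformly in the sampling frequency. For $H\ne1/2$, the minimax risk over $\mathcal M$ is $n^{-2p/(2p+d)}+N^{-1}$, with $p=\beta+1/(2H)$, up to an arbitrarily small loss in the exponent.

The results have some limits. We have not removed the loss $\kappa$. The lower bound in $n$ varies the running term $g$ and uses a noisy response, so we do not claim optimality for the subclass $Y=\varphi(X_T)$. The rates do not cover the time-dependent measurable coefficients allowed by \citet{ZH}; for those, the density argument of Corollary~\ref{cor} still gives consistency at fixed $N$. Finally, as in their work, the estimator is an exact empirical minimizer, and its computation by gradient methods is not analyzed.

\appendix
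\section{Network constructions}\label{app}

The two-level table in part (ii) below follows the two-scale partition of \citet{KL}. Values are carried through a layer by $x=(x)_+-(-x)_+$.

\begin{lemma}\label{lem:nn}
In the setting of Proposition~\ref{prop:net}, fix $k\ge2$. Each of the following tasks is performed by a ReLU network of depth at most $\Lambda^C$ with weights bounded by $\exp(\Lambda^C)$, where $C$ depends on $k$.
\begin{enumerate}
\item[(i)] With width $V\Lambda^C$: evaluating to within $\exp(-\Lambda^k)$ a linear combination of $V\le e^\Lambda$ given monomials of degree at most $\Lambda^k$. The variables and the coefficients are inputs bounded by $\exp(\Lambda^k)$.
\item[(ii)] With width $Cq^dV$: returning a prescribed vector $c_Q\in\R^V$, with entries bounded by $\exp(\Lambda^k)$, whenever $x\in Q$ has distance at least $e^{-\Lambda^2}$ from the faces of $Q$.
\item[(iii)] With width $\Lambda^C$: evaluating all $\Psi_{j,l}$, $j,l\le J$, on $[\Delta,s-\Delta]$ to within $\exp(-\Lambda^k)$.
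\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \citet[Proposition 3]{Yar} and its proof, for $K\ge2$ and $0<\delta<1$, multiplication on $[-K,K]^2$ is computed to within $\delta$ with $O(\log(K/\delta))$ neurons and weights $O(K^2)$. Evaluate the terms in parallel, each by at most $\Lambda^k$ successive multiplications. Intermediate values, and the amplification of errors, are bounded by $\exp(\Lambda^{3k})$. It suffices to take $K=1/\delta=\exp(\Lambda^{4k})$.

(ii) Away from margins of width $e^{-\Lambda^2}$, the indicator of an interval is a combination of four ReLU units. The indicator of a cube is $(u_1+\dots+u_d-d+1)_+$, where the $u_i$ are the indicators of its sides.

Group the cubes into $q^d$ large cubes of side $q\eta$, and compute their indicators $v_i$. Subtract from $x$ the corner of its large cube, which is a linear function of the $v_i$. Then compute the indicators $v'_{i'}$ of the $q^d$ positions within a large cube. Index the vectors $c_Q$ as $c_{i,i'}$. One linear map forms all the sums $y_i=\sum_{i'}c_{i,i'}v'_{i'}$, and the required output is $\sum_iv_iy_i$. These products are computed exactly, since for $v\in\{0,1\}$ and $|y|\le K$,
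\begin{equation}\label{gate}
vy=\big(y+K(v-1)\big)_+-\big(-y+K(v-1)\big)_+ .
\end{equation}

(iii) By \eqref{psi}, $\Psi_{j,l}$ is holomorphic on $0<\operatorname{Re}v<s$. For $v_0\in[\Delta,s-\Delta]$, it is bounded by $e^{C\Lambda}$ on the disc of radius $\varrho(v_0)/2$ about $v_0$, where $\varrho(v)=\min(v,s-v)$. Partition $[\Delta,s-\Delta]$ by $O(\Lambda)$ nodes $v_i$, such that the neighbours of $v_i$ lie within $\varrho(v_i)/4$ of it. Between those neighbours, the Taylor polynomial of degree $\lceil\Lambda^{k+1}\rceil$ at $v_i$ has error at most $e^{C\Lambda}2^{-\Lambda^{k+1}}$. Its coefficients are bounded by $\exp(\Lambda^C)$.

Combine these polynomials with the piecewise linear partition of unity on the nodes, which ReLU units compute exactly. The result is a polynomial in $v$ and in the members of the partition, so (i) applies.
\end{proof}

\end{document}
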